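# DIMENSION-FREE WIDTH BOUNDS FOR HALF-SPACES OF POSITIVE DEFINITE MATRICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two prototypes in a distance space define a classifier, called a half-space, which labels each point by the nearer prototype. Its width is the amount by which that prototype is nearer. We show that a large width makes the sample complexity independent of dimension for a broad class of affine-invariant distances between covariance matrices. For the log-determinant divergence, the complexity at diameter $D$ and width $\gamma\le1$ is of order exactly $D^2/\gamma^2$, as it is for squared Euclidean distance. Yet any kernel representation of these half-spaces can be forced to have margin $\exp(-\Omega(D/\ln D))$. For the Riemannian metric, the complexity is exponential in the diameter. We characterize the distances in the class that admit polynomial bounds, and we obtain a dimension-free bound on every simply connected symmetric space with curvature in $[-1,0]$.

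keywords: large width learning, distance spaces, half-spaces, log-determinant divergence, symmetric spaces

## 1. Introduction

In [3], Anthony and Ratsaby bounded the generalization error of large-width half-spaces on a finite distance space. They sought the dimension independence of the Euclidean margin bounds without using an embedding, a covering number or the triangle inequality. Their bound can still grow with the number of points, and they proposed removing the finiteness assumption. Ashlagi, Livni, Moran and Waknine [4] have since shown that, below a universal threshold, the ratio of width to diameter gives no guarantee on a general metric space. So the question is which distances have the Euclidean behavior.

In this paper we answer it for a class that includes the usual affine-invariant distances between positive definite matrices. Half-spaces are a working method in this setting: the two-class minimum distance to mean rule for brain–computer interfaces [5] is a half-space for the Riemannian metric. The log-determinant divergence, which violates the triangle inequality, is a common and cheaper substitute for that metric [9, 20].

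The two turn out to behave very differently. The log-determinant divergence obeys the Euclidean law $D^2/\gamma^2$ for matrices of every size (Theorem 13). The Riemannian metric also has a dimension-free bound, but exponential dependence on the diameter is unavoidable (Theorem 15). In general, the deciding quantity is how far from zero the function defining the distance continues to bend (Theorem 14).

Earlier dimension-free margin bounds typically pass through a linear space. Hein, Bousquet and Schölkopf [15] embed the metric in a Hilbert or Banach space, and Ivanov, Jung and Naszódi [17] treat balls in certain normed spaces by means of feature vectors. The log-determinant divergence $S$ is not a squared Hilbert distance, but $e^{-S}$ is a kernel [20]. This yields $e^{O(D)}/\gamma^2$, the best dimension-free bound that we know how to obtain from earlier work. For the Riemannian metric, even the geodesic Gaussian kernel fails in general to be positive definite [13], and we know of no earlier dimension-free bound. The VC-dimension of balls on manifolds, without a width, is studied in [8] and grows with the dimension. Learnable classes with no good kernel representation are known [7, 4]. We show that this occurs for a standard distance whose half-spaces have exactly the Euclidean rate.

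Our proof describes a prototype by a noisy copy, as in PAC-Bayesian margin bounds [19]. Noise in every matrix entry is large in norm when the dimension is high. However, complex Gaussian noise does not bias a determinant, and the variance it causes has a dimension-free bound. That bound is poor when the prototype and a data point share an extreme eigenvector. We remove all such coincidences by a short sequence of rank-one changes of coordinates, in the spirit of the rescaled perceptron [12].

## 2. Setup

**2.1. The classifiers.** A distance space is a set $\mathcal X$, possibly infinite, with a function $d:\mathcal X\times\mathcal X\to[0,\infty)$. Its diameter is the supremum of $d$ over ordered pairs. As in [3], a pair $\Pi=(p^+,p^-)$ of prototypes in $\mathcal X$ has the *signed width* function
$$f_\Pi(x):=d(x,p^-)-d(x,p^+).$$
It defines the half-space $h_\Pi:=\operatorname{sgn}f_\Pi$, where $\operatorname{sgn}0=-1$. The prototypes need not be sample points.

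**2.2. Width and error bounds.** Points $x_1,\dots,x_m$ are *$\gamma$-shattered* if there are thresholds $r_1,\dots,r_m$ such that, for each $y\in\{-1,1\}^m$, some $\Pi$ satisfies $y_i(f_\Pi(x_i)-r_i)\ge\gamma$ for all $i$. Let $\mathrm{fat}(\mathcal X,\gamma)$ be the supremum of such $m$. Let $\mathrm{vc}(\mathcal X,\gamma)$ be the same quantity with all thresholds zero.

These quantities control learning through two known results. First, fix $\gamma>0$ and $0<\delta<1/2$, and draw $m\ge2$ labeled points independently from any distribution. By [6], with probability at least $1-\delta$, every $\Pi$ has misclassification probability
$$\operatorname{er}(h_\Pi)\le\frac1m\sum_{j=1}^m\mathbb I\{y_jf_\Pi(x_j)<\gamma\}+C\sqrt{\frac{(1+\mathrm{fat}(\mathcal X,\gamma/16))\ln^2m+\ln(1/\delta)}{m}}. \tag{2.1}$$
Second, suppose that some half-space is correct with width at least $\gamma$ almost surely. The optimal sample size for error $\epsilon$, over all learning rules, is then of order $(\mathrm{vc}(\mathcal X,\gamma)+\ln(1/\delta))/\epsilon$, apart from trivial cases [1, 2].

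Throughout, $C$ and $c$ denote positive constants that may change between occurrences. They never depend on the size of the matrices.

**2.3. Distances between matrices.** Let $\mathbb P_n$ be the set of Hermitian positive definite $n\times n$ matrices. Our upper bounds hold for complex matrices, and our lower bounds use only real ones. We write $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms.

For $X,Y\in\mathbb P_n$, let $e^{\lambda_1},\dots,e^{\lambda_n}$ be the eigenvalues of $Y^{-1}X$. For a real function $u$ with $u(0)=0$, put
$$d_u(X,Y):=\sum_ju(\lambda_j).$$
This is *affine-invariant*: $d_u(gXg^*,gYg^*)=d_u(X,Y)$ for invertible $g$. The *Riemannian metric* is $d_R:=(\sum_j\lambda_j^2)^{1/2}$. Define
$$t(s):=\tanh(s/2),\qquad\psi(s):=\ln\cosh(s/2)=-\tfrac12\ln(1-t(s)^2)\ge\tfrac12t(s)^2. \tag{2.2}$$
The *log-determinant divergence* is
$$S(X,Y):=d_\psi(X,Y)=\ln\det\frac{X+Y}2-\frac12\ln\det X-\frac12\ln\det Y.$$

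Call $\phi$ *regular* if it is convex and three times continuously differentiable, $\phi(0)=\phi'(0)=0<\phi''(0)$, and $|\phi'|/(1+\phi)$ is bounded. Examples are $\psi$, $s^2$, and the function $(e^s-1-s)/2$, which gives the Kullback–Leibler divergence of centered Gaussians.

Let $\mathrm{fat}_\phi(D,\gamma)$ and $\mathrm{vc}_\phi(D,\gamma)$ be the suprema of the two dimensions over all $n$ and all $\mathcal X\subseteq\mathbb P_n$ of diameter at most $D$, with distance $d_\phi$. Finally, put
$$\bar\phi(s):=\max\{\phi(s),\phi(-s)\},\qquad\Delta(s):=\phi(s+1)-2\phi(s)+\phi(s-1),$$
and define the *last bend* of $\phi$ by
$$L(D,\gamma):=\sup\big(\{0\}\cup\{|s|:\bar\phi(s)\le D,\ \Delta(s)\ge\gamma\}\big). \tag{2.3}$$

## 3. Representing distances using noise

**3.1. Codes.** A *code* for a set $\mathcal F\subseteq\mathbb R^m$, with *cost* $T$ and *error* $\eta$, consists of probability measures $\pi$ and $(\pi_f)_{f\in\mathcal F}$ on $\mathbb R^m$ such that
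$$\mathrm{KL}(\pi_f\|\pi)\le T,\qquad\mathbb E_{z\sim\pi_f}|z_i-f_i|\le\eta\qquad\text{for all }f\text{ and }i.$$

**Claim 1.** *Codes obey the following rules.*

1. *Translation preserves cost and error. Multiplication by $a$ multiplies the error by $|a|$ and does not increase the cost.*
2. *For a sum $\mathcal F+\mathcal F'$, the costs add and the errors add.*
3. *A union of $N$ sets with cost $T$ and error $\eta$ has cost $T+\ln N$ and error $\eta$.*
4. *The constant vectors with value in $[-U,U]$ have cost $\ln(1+U/\eta)$ and error $\eta$.*

*Proof.* Relative entropy is additive on products and does not increase under maps, which gives (1) and (2). For (3), average the $N$ measures $\pi$. For (4), round to a grid and use (3). □

**Lemma 2.** *Suppose that $x_1,\dots,x_m$ are $\gamma$-shattered, and that the vectors $(d(x_i,p))_{i\le m}$, $p\in\mathcal X$, have a code with cost $T$ and error $\gamma/8$. Then $m\le16T$.*

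*Proof.* The vectors $(f_\Pi(x_i))_i$ have a code with cost $2T$ and error $\gamma/4$. Choose $y\in\{-1,1\}^m$ uniformly, let $f$ be a vector that realizes it, and draw $z\sim\pi_f$. Put $\Psi:=\frac12\sum_iy_i\operatorname{sgn}(z_i-r_i)$. By Markov's inequality each sign is correct with probability at least $3/4$, so $\mathbb E\Psi\ge m/4$. Compare this with drawing $z\sim\pi$ independently of $y$. The variational inequality for relative entropy gives
$$\mathbb E\Psi\le2T+m\ln\cosh(1/2)\le2T+m/8.\qquad\square$$

**3.2. Noisy determinants.** Let $G$ be an $n\times n$ matrix of independent circular complex Gaussians with $\mathbb E|G_{ij}|^2=1$. Note that $G$ is not Hermitian.

**Lemma 3.** *If $\|M\|_F\le1/2$, then $\mathbb E\big|\ln|\det(I+MG)|\big|\le3\|M\|_F$.*

*Proof.* The law of $G$ is invariant under unitary multiplication on either side. So we may take $M$ diagonal, with entries $s_j\ge0$. Expanding in principal minors,
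$$Z:=\det(I+MG)=\sum_{J\subseteq\{1,\dots,n\}}\Big(\prod_{j\in J}s_j\Big)\det G_{JJ}.$$
Distinct multilinear monomials in the entries of $G$ are orthonormal. Hence
$$\mathbb E|Z-1|^2=\sum_{J\ne\emptyset}|J|!\prod_{j\in J}s_j^2\le\sum_{k\ge1}\|M\|_F^{2k}\le\tfrac43\|M\|_F^2.$$
By Jensen's formula, the mean of $\ln|\det(I+e^{i\theta}MG)|$ over $\theta$ is non-negative. Since $e^{i\theta}G$ has the law of $G$, we get $\mathbb E\ln|Z|\ge0$. Therefore
$$\mathbb E\big|\ln|Z|\big|\le2\,\mathbb E\max\{0,\ln|Z|\}\le2\,\mathbb E|Z-1|\le3\|M\|_F.\qquad\square$$

**Lemma 4.** *Fix matrices $A_1,\dots,A_m$ and $0<\eta\le1$. Let $B$ range over matrices with $\|B\|_F\le b$ and $\|(I-A_iB)^{-1}A_i\|_F\le a$ for all $i$, where $a>0$. Then the vectors $(\ln|\det(I-A_iB)|)_i$ have a code with cost $9a^2b^2/\eta^2$ and error $\eta$.*

*Proof.* Put $\sigma:=\eta/(3a)$. Obtain $\pi_f$ by replacing $B$ with $B+\sigma G$, and $\pi$ by replacing it with $\sigma G$. The determinants are almost surely non-zero. The two Gaussian laws have relative entropy $\|B\|_F^2/\sigma^2$. For the error, apply Lemma 3 to the last factor in
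$$\det(I-A_i(B+\sigma G))=\det(I-A_iB)\,\det\big(I-\sigma(I-A_iB)^{-1}A_iG\big).\qquad\square$$

## 4. Bounding the cost

**4.1. Moving the origin.** Let $\mathcal B(r):=\{X\in\mathbb P_n:S(X,I)\le r\}$ and $\hat X:=(X-I)(X+I)^{-1}$. The matrix $\hat X$ is Hermitian, with $\|\hat X\|<1$, and (2.2) gives
$$\|\hat X\|_F^2\le2S(X,I). \tag{4.1}$$
Say that $X$ and $P$ are *separated* if $\|\hat X+\hat P\|\le1.98$.

**Lemma 5.** *Given $X_1,\dots,X_m\in\mathcal B(r)$, there is a set $\mathcal G$ of invertible matrices, with*
$$\ln|\mathcal G|\le Cr(r+\ln2m),$$
*that has the following property. For each $P\in\mathcal B(r)$ there is $g\in\mathcal G$ such that, for all $i$, the matrices $gX_ig^*$ and $gPg^*$ are separated and lie in $\mathcal B(7r)$.*

*Proof.* For each subspace $E$, fix a $1/7$-net of its unit sphere with at most $15^{2\dim E}$ points. We transform all the matrices simultaneously, for as long as some $X=X_i$ is not separated from $P$.

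Suppose first that a unit vector $v$ satisfies $v^*(\hat X+\hat P)v<-1.98$. Writing $K_Y:=Y(I+Y)^{-1}=(I+\hat Y)/2$, we have
$$v^*K_Xv+v^*K_Pv<0.01.$$
Let $E$ be spanned by the eigenvectors of $X$ with eigenvalue at most $1/2$. On $E^\perp$ we have $K_X\succeq I/3$, so the component of $v$ in $E^\perp$ has squared length at most $0.03$. Thus $v$ is within $\sqrt{0.06}$ of a unit vector of $E$, and within $0.4$ of a net point $w$. It follows that $|K_P^{1/2}w|\le0.1+0.4$, that is,
$$w^*(I+P)^{-1}w\ge3/4.$$

Replace each matrix $Y$ by $gYg$, where $g:=I+ww^*$. Since $g^{-2}=I-\frac34ww^*$, the determinant formula for a rank-one update gives
$$S(gYg,I)-S(Y,I)=S(Y,g^{-2})-S(Y,I)=\ln\big(2-\tfrac32w^*(I+Y)^{-1}w\big).$$
This is at most $\ln2$ for every $Y$, and at most $\ln(7/8)$ for $Y=P$.

Suppose instead that $v^*(\hat X+\hat P)v>1.98$. Inverting $Y$ negates $\hat Y$ and preserves $S(Y,I)$. So we apply the same step to the inverses, which replaces $Y$ by $g^{-1}Yg^{-1}$.

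Since $S(P,I)\ge0$, the process stops after at most $r/\ln(8/7)\le8r$ steps. All matrices stay in $\mathcal B(r+8r\ln2)\subseteq\mathcal B(7r)$. Consequently $\dim E\le7r/\psi(\ln2)\le120r$ at every step.

A step is specified by an index $i$, one of the two cases, and a net point. Given $i$ and the case, the net depends only on $X_i$ and the earlier steps. There are therefore at most $(1+2m\cdot15^{240r})^{8r}$ possible sequences of steps as $P$ varies. Let $\mathcal G$ consist of their products. □

**4.2. Separated pairs.** For $0<\tau\le1$, call $\zeta\in\mathbb C$ *$\tau$-admissible* if $\tau\le|1+\zeta t|\le1/\tau$ for all $t\in[-1,1]$. This implies $|\zeta|\le1/\tau$. The value $\zeta=0$ is always admissible, and it is the only one needed for $S$.

**Lemma 6.** *Let $A,B$ be Hermitian, with $\|A\|,\|B\|\le1$ and $\|A+B\|\le1.98$. If $\zeta$ is $\tau$-admissible, then*
$$M_\zeta:=I-AB+\zeta(A-B)$$
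*is invertible and $\|M_\zeta^{-1}\|\le C\tau^{-7}$.*

*Proof.* Let $v$ be a unit vector with $\epsilon:=|M_\zeta v|\le1$. We bound $\epsilon$ from below. Put $a:=(B-\zeta I)v$ and $b:=(I-\zeta B)v$. Then $|b-Aa|=\epsilon$, $|a|\le2/\tau$, and
$$a+b=(1-\zeta)(I+B)v,\qquad a-b=-(1+\zeta)(I-B)v. \tag{4.2}$$
Define the non-negative numbers $\alpha:=a^*(I-A^2)a/|1-\zeta|^2$ and $\beta:=v^*(I-B^2)v$. Evaluate $(a+b)^*(a-b)$ once by (4.2), and once by replacing $b$ with $Aa$. The replacement has error at most $4|a|\epsilon+\epsilon^2\le9\epsilon/\tau$, so
$$9\epsilon/\tau\ge|1-\zeta|\,\big|(1-\zeta)\alpha+(1+\zeta)\beta\big|\ge\tau^2(\alpha+\beta).$$
The last step uses admissibility. Hence $|(I-B^2)v|^2\le\beta\le9\epsilon\tau^{-3}$.

Now $b-Ba=(I-B^2)v$ and $Bb-a=\zeta(I-B^2)v$. So each of $|b-Aa|$, $|b-Ba|$ and $|a-Bb|$ is at most $\rho:=3\sqrt\epsilon\,\tau^{-5/2}$. Therefore
$$|a|\le|b|+\rho,\qquad|b|\le\tfrac12|(A+B)a|+\rho\le0.99|a|+\rho,$$
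which gives $|a|,|b|\le200\rho$. By (4.2),
$$2v=\frac{a+b}{1-\zeta}-\frac{a-b}{1+\zeta}.$$
Thus $1\le400\rho/\tau$, that is, $\epsilon\ge\tau^7/1200^2$. □

**4.3. Sums of log-determinants.**

**Proposition 7.** *Let*
$$u(s)=a\psi(s)+bs+\sum_{k=1}^Nc_k\ln|1+\zeta_kt(s)|, \tag{4.3}$$
*where $a,b,c_k$ are real and each $\zeta_k$ is $\tau$-admissible. Suppose that $W\ge1$, $|a|+2\sum_k|c_k|\le W$ and $|u|\le W\psi$. Let $X_1,\dots,X_m\in\mathcal B(r)$ and $0<\eta\le1$. Then the vectors $(d_u(X_i,P))_i$, $P\in\mathcal B(r)$, have a code with error $\eta$ and cost at most*
$$C\big(1+r\ln2m+(N+1)W^2\tau^{-22}r^2\eta^{-2}\big).$$

*Proof.* By Lemma 5, affine invariance and Claim 1(3), we may pay $Cr(r+\ln2m)$ and assume that all matrices lie in $\mathcal B(7r)$, with $P$ separated from every $X_i$.

Let $X=X_i$, $A=\hat X$ and $B=\hat P$. For admissible $\zeta$, put
$$A_\zeta:=(1-\zeta^2)(I+\zeta A)^{-1}A,\qquad B_\zeta:=B(I-\zeta B)^{-1},\qquad H_\zeta:=\ln|\det(I-A_\zeta B_\zeta)|.$$
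Direct multiplication gives the two factorizations
$$\begin{aligned}M_\zeta&=2(I+X)^{-1}\big[(1+\zeta)X+(1-\zeta)P\big](I+P)^{-1}\\&=(I+\zeta A)(I-A_\zeta B_\zeta)(I-\zeta B).\end{aligned} \tag{4.4}$$
The first shows that $\prod_j(1+\zeta t(\lambda_j))=\det M_\zeta/\det M_0$.

The expression $d_u(X,P)-d_u(X,I)-d_u(I,P)$ is linear in $u$. It vanishes for $u(s)=s$. By (4.4), it equals $H_0$ for $u=\psi$, and $H_\zeta-H_0$ for $u=\ln|1+\zeta t|$. Hence, for the function (4.3),
$$d_u(X,P)=d_u(X,I)+d_u(I,P)+\Big(a-\sum_kc_k\Big)H_0+\sum_kc_kH_{\zeta_k}. \tag{4.5}$$

The first term does not depend on $P$. The second does not depend on $i$ and has absolute value at most $7Wr$, so we code it with error $\eta/2$ at cost $\ln(1+14Wr/\eta)$.

For the remaining terms, (4.4) gives
$$(I-A_\zeta B_\zeta)^{-1}A_\zeta=(1-\zeta^2)(I-\zeta B)M_\zeta^{-1}A.$$
By Lemma 6 and (4.1), this has Frobenius norm at most $C\tau^{-10}\sqrt r$. Also $\|B_\zeta\|_F\le C\sqrt r/\tau$. Lemma 4 therefore codes each $H_\zeta$ with error $\eta/(2W)$ at cost $CW^2\tau^{-22}r^2/\eta^2$. Add these codes according to (4.5). □

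**4.4. Regular distances.** In this subsection, constants may depend on $\phi$. We use two classical facts about the interval $[-1,1]$, for which see [11]. By Jackson's theorem, a $K$-Lipschitz function is uniformly within $CK/N$ of a polynomial of degree at most $N$. By Markov's theorem, a polynomial $q$ of degree $N$ satisfies $\max|q'|\le N^2\max|q|$.

**Proposition 8.** *For each regular $\phi$ there are constants $C_1,C$ with the following property. Let $D\ge1$ and $0<\gamma\le1$, and put*
$$L:=L\big(D,\gamma/(C_1D^2)\big),\qquad Q:=2De^L/\gamma.$$
*If $\mathcal X\subseteq\mathbb P_n$ has $d_\phi$-diameter at most $D$ and $X_1,\dots,X_m\in\mathcal X$, then the vectors $(d_\phi(X_i,P))_i$, $P\in\mathcal X$, have a code with error $\gamma/8$ and cost $Q^C\ln2m$.*

*Proof.* Call a quantity *moderate* if its absolute value is at most $Q^C$. Convexity and $\phi''(0)>0$ give $\psi\le C_0\phi$ for some $C_0\ge1$. Put
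$$r:=C_0D,\qquad\theta:=\frac{\gamma}{64r},\qquad\gamma':=\frac{\theta}{50r}.$$
Take $C_1:=3200C_0^2$, so that $L=L(D,\gamma')$. The $S$-diameter of $\mathcal X$ is at most $r$. By invariance we may assume $I\in\mathcal X$, and then $\mathcal X\subseteq\mathcal B(r)$.

Define $\Lambda>0$ by $\bar\phi(\Lambda)=D$. The diameter bounds $d_\phi$ in both orders, so every pair in $\mathcal X$ has all $|\lambda_j|\le\Lambda$. Since $|s|\le5\psi(s)$ for $|s|\ge2$, we have $\Lambda\le5r$.

We construct a function $u$ as in Proposition 7, with $N$, $W$ and $1/\tau$ moderate, such that
$$|\phi-u|\le4\theta\psi\quad\text{on }[-\Lambda,\Lambda]. \tag{4.6}$$
Then $|d_\phi-d_u|\le\gamma/16$ on $\mathcal X\times\mathcal X$, and Proposition 7 with $\eta=\gamma/16$ finishes the proof.

*Step 1: straightening the tails.* Let $\ell:=L+2$. Let $\phi_1$ equal $\phi$ on $[-\ell,\ell]$ and follow its tangent lines outside this interval. Regularity gives $|\phi'(s)|\le Ce^{C|s|}$, so $\phi_1'$ is uniformly moderate. Hence so is $\phi_1/\psi$.

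For $\ell\le|s|\le\Lambda$, the definition of $L$ gives
$$\int_{s-1/2}^{s+1/2}\phi''\le2\int_{-1}^1(1-|x|)\phi''(s+x)\,dx=2\Delta(s)<2\gamma'.$$
At most $\Lambda$ such intervals cover $[\ell,\Lambda]$, and likewise $[-\Lambda,-\ell]$. On these ranges, therefore,
$$0\le\phi(s)-\phi_1(s)\le2\gamma'\Lambda|s|\le\theta\psi(s). \tag{4.7}$$

*Step 2: a polynomial remainder.* Put $a:=\phi'(\ell)-\phi'(-\ell)$ and $b:=\frac12(\phi'(\ell)+\phi'(-\ell))$. With $t=t(s)$, define
$$\xi(t):=\phi_1(s)-a\psi(s)-b(s-2t),\qquad\text{so that}\qquad\xi'(t)=\frac{2\phi_1'(s)-at-2bt^2}{1-t^2}.$$
For $|s|\le\ell$ this derivative is moderate, since $1/(1-t^2)\le e^\ell$. For $|s|\ge\ell$ it equals $2b\pm a/(1+|t|)$, which is also moderate.

We have $\xi(0)=\xi'(0)=0$, and the first three derivatives of $\xi$ are moderate on $[-1/2,1/2]$. On that interval $\xi(t)/t^2=\int_0^1(1-x)\xi''(xt)\,dx$. It follows that $\xi(t)/t^2$ extends to $[-1,1]$ with moderate maximum and Lipschitz constant. By Jackson's theorem it is within $\theta$ of a real polynomial $q_0$ of moderate degree. Put $q(t):=t^2q_0(t)-2bt$. By (2.2),
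$$|\phi_1(s)-a\psi(s)-bs-q(t)|\le2\theta\psi(s)\quad\text{for all }s. \tag{4.8}$$
Also $|q(t)|\le U|t|$ on $[-1,1]$, for some moderate $U\ge1$.

*Step 3: factorizing.* Let $\kappa:=\theta/(2U^2)$. On $[-1,1]$ we have $|\kappa q|\le1/2$, and so
$$|q-\kappa^{-1}\ln(1+\kappa q)|\le\kappa q^2\le\theta\psi. \tag{4.9}$$
Write $1+\kappa q(t)=\prod_{k=1}^N(1+\zeta_kt)$, where $N$ is its degree. By Markov's theorem, the $j$th derivative of this polynomial is bounded by $\frac32N^{2j}$ on $[-1,1]$. So a complex displacement of length at most $1/(4N^2)$ from that interval changes its value by at most $\frac32(e^{1/4}-1)<\frac12$. Each root $z_k=-1/\zeta_k$ is therefore farther than $1/(4N^2)$ from $[-1,1]$. Since $|1+\zeta_kt|=|z_k-t|/|z_k|$, each $\zeta_k$ is $\tau$-admissible with $\tau=1/(1+4N^2)$.

Define $u$ by (4.3), with every $c_k=1/\kappa$. By (4.8) and (4.9), $|u-\phi_1|\le3\theta\psi$ everywhere, so $W$ can be taken moderate. Together with (4.7), this gives (4.6). □

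## 5. Constructing shattered sets

**5.1. Commuting matrices.** The first construction is the usual one on a Hamming cube.

**Proposition 9.** *For every regular $\phi$, $\mathrm{vc}_\phi(D,\gamma)\ge\lfloor D^2/(3\gamma^2)\rfloor$.*

*Proof.* Let $m\ge1$ be the right side, and choose $\sigma$ with $2^m(\phi(\sigma)+\phi(-\sigma))=D$. For $w:\{-1,1\}^m\to\{-1,1\}$, let $X_w$ be block diagonal, with one block $\operatorname{diag}(e^{\sigma w(z)/2},e^{-\sigma w(z)/2})$ for each $z$. Then $d_\phi(X_w,X_{w'})=D\Pr(w(z)\ne w'(z))$ for uniform $z$.

Take as the $i$th point the matrix of $w_i(z)=z_i$. Given $y$, take the prototypes $X_w$ and $X_{-w}$, where $w(z)=\operatorname{sgn}\langle y,z\rangle$. By symmetry and Khintchine's inequality,
$$y_if_\Pi(X_{w_i})=D\,\mathbb E[y_iz_iw(z)]=\frac Dm\,\mathbb E|\langle y,z\rangle|\ge\frac D{\sqrt{3m}}\ge\gamma.\qquad\square$$

**5.2. Rank-one perturbations.** Next we use the sensitivity of a matrix product to an exponentially small inner product. The same effect underlies Lafforgue's strong property (T) [18].

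**Proposition 10.** *Let $0<h<|s|$ and $m=\lfloor e^{|s|-h}\rfloor$. There are matrices $X_1,\dots,X_m$ and $P_J$, for $J\subseteq\{1,\dots,m\}$, for which the non-zero $\lambda_j$ of the pair $(X_i,P_J)$ are*
$$(s+h,\ s-h)\ \text{ if }i\in J,\qquad(s,\ s)\ \text{ if }i\notin J.$$
*For two of the $X_i$, or two of the $P_J$, the only possible non-zero values are $(s',-s')$ with $|s'|\le|s|$.*

*Proof.* Put $\beta:=\sinh(h/2)/\sinh(|s|/2)\le e^{(h-|s|)/2}$, so that $m\beta^2\le1$. In $\mathbb R^{m+1}$, let
$$v_J:=\beta\sum_{i\in J}e_i+\sqrt{1-\beta^2|J|}\,e_{m+1},\qquad X_i:=\exp(se_ie_i^T),\qquad P_J:=\exp(-sv_Jv_J^T).$$
The matrix $P_J^{-1}X_i$ is the identity on the orthogonal complement of $e_i$ and $v_J$. On their span it has determinant $e^{2s}$ and trace $2e^s+(e^s-1)^2\langle e_i,v_J\rangle^2$. This trace is $2e^s\cosh h$ if $i\in J$, and $2e^s$ otherwise.

For two matrices of the same kind, the ratio again acts non-trivially on at most a plane. It has determinant one and norm at most $e^{|s|}$. □

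The prototypes $p^+=P_{J^c}$ and $p^-=P_J$ now show that the $X_i$ are shattered, with zero thresholds. For $d_\phi$ we have
$$\text{width}=\phi(s+h)-2\phi(s)+\phi(s-h),\qquad\text{diameter}\le2\bar\phi(|s|+h). \tag{5.1}$$

**5.3. Signed cycles.** Here we encode parities in the cycles formed by two matchings, a device from communication complexity (see, for instance, [21]).

Fix a finite vertex set $V$ and positive integers $l,N$. Put $\mu:=\cosh(1/N)-1\ge1/(2N^2)$. Consider a perfect matching of $V$ whose edges $(i,j)$ are directed and carry orthogonal $l\times l$ labels $T_{ij}$. Associate with it the matrix of the quadratic form
$$\mu|z|^2+\sum_{(i,j)}|z_j-T_{ij}z_i|^2,\qquad z\in(\mathbb R^l)^V.$$
Half of its eigenvalues are $\mu$ and half are $2+\mu$. So all these matrices have the same determinant. Since $\psi(s)\le|s|/2$, their $S$-diameter is at most $\frac12l|V|\ln(1+4N^2)$.

The sum of two such matrices has one block for each cycle in the union of the matchings. Suppose that a cycle is directed, has length $N'$, and has label product $\omega I$ with $\omega=\pm1$. Orthogonal changes of basis at its vertices move all the labels to one edge. The eigenvalues of the block are then $2\cosh(1/N)-2\cos\theta$, where $e^{iN'\theta}=\omega$, each repeated $l$ times. Its determinant is
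$$\big(2\cosh(N'/N)-2\omega\big)^l. \tag{5.2}$$
Changing $\omega$ from $1$ to $-1$ thus increases $S$. When $N'=N$, the increase is $l\ln\frac{\cosh1+1}{\cosh1-1}>l$.

Say that $\mathcal X$ has a *kernel representation with margin $\theta$* if there are vectors $\Phi(x)$ and $w_\Pi$ in the unit ball of a real Hilbert space such that $h_\Pi(x)\langle w_\Pi,\Phi(x)\rangle\ge\theta$ whenever $|f_\Pi(x)|\ge1$.

**Proposition 11.** *For each $k\ge1$ there is a set of $S$-diameter at most $4k\ln(1+64k^2)$ on which every kernel representation has margin at most $2^{-k/2}$.*

*Proof.* Take $l=2$ and a directed cycle of length $N=4k$. Let $T$ swap the two coordinates, and let $Z=\operatorname{diag}(1,-1)$, so that $(ZT)^2=-I$. Given $a,b\in\{0,1\}^k$ and $\sigma=\pm1$, label the $j$th group of four edges $T^{a_j},Z^{b_j},T^{a_j},Z^{b_j}$, and multiply the last label of the cycle by $\sigma$.

The odd edges define a matrix $X_a$, and the even edges a matrix $P_{b,\sigma}$. The label product is $\sigma(-1)^{\langle a,b\rangle}I$. By (5.2), the pair $\Pi_b=(P_{b,1},P_{b,-1})$ gives $X_a$ the label $(-1)^{\langle a,b\rangle}$ with width more than $1$.

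We finish as in Forster [14]. The matrix $((-1)^{\langle a,b\rangle})_{a,b}$ has norm $2^{k/2}$, so
$$4^k\theta\le\sum_{a,b}(-1)^{\langle a,b\rangle}\langle w_{\Pi_b},\Phi(X_a)\rangle\le2^{k/2}\cdot2^k.\qquad\square$$

**Proposition 12.** *If $q>v\ge2$ are powers of two, then*
$$\mathrm{vc}_\psi\big(q^v\ln(1+16q^2),\ q^{v-1}\big)\ge(q/v)^v.$$

*Proof.* We use the local decoding of Reed–Muller codes. Take $l=1$, $N=2(q-1)$ and $V=\mathbb F_q^v\times\{0,1\}$. Fix a generator $g$ of $\mathbb F_q^*$, a non-trivial additive character $\chi:\mathbb F_q\to\{-1,1\}$, and a set $H\subset\mathbb F_q$ of size $q/v$.

For $x\in H^v$, define $X_x$ by the edges $(z,1)\to(x+g(z-x),0)$, all labeled $1$. For a polynomial $F$ of total degree less than $q-1$, define $P_F$ by the edges $(z,0)\to(z,1)$, labeled $\chi(F(z))$.

The union has one cycle of length $N$ for each line through $x$, and one cycle of length two. Since $F$ sums to zero on every line, each cycle has label product $\chi(F(x))$. There are at least $q^{v-1}$ lines through $x$.

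Given labels $(y_x)$, interpolation provides polynomials $F^\pm$ of degree at most $q-v$ with $\chi(F^\pm(x))=\pm y_x$ on $H^v$. By (5.2), the prototypes $P_{F^+}$ and $P_{F^-}$ realize these labels with width at least $q^{v-1}$. □

## 6. Main results

**6.1. The main theorems.**

**Theorem 13.** *There are absolute constants $C,c$ for which the log-determinant divergence has the following properties.*

(a) *For all $D>0$ and $0<\gamma\le1$,*
$$\Big\lfloor\frac{D^2}{3\gamma^2}\Big\rfloor\le\mathrm{vc}_\psi(D,\gamma)\le\mathrm{fat}_\psi(D,\gamma)\le C\frac{D^2}{\gamma^2}.$$

(b) *Let $n$ be arbitrary and let $\mathcal X\subseteq\mathbb P_n$ have $S$-diameter at most $D$. Fix $0<\gamma\le\min\{1,D\}$ and $0<\delta<1/2$. For any distribution on $\mathcal X\times\{-1,1\}$, with probability at least $1-\delta$ over a sample of size $m\ge2$, every half-space satisfies*
$$\operatorname{er}(h_\Pi)\le\frac1m\sum_{j=1}^m\mathbb I\{y_jf_\Pi(x_j)<\gamma\}+C\sqrt{\frac{(D/\gamma)^2\ln^2m+\ln(1/\delta)}m}.$$

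(c) *For all large $D$, there is a set of $S$-diameter at most $D$ on which every kernel representation has margin at most $\exp(-cD/\ln D)$.*

*Proof.* The lower bound in (a) is Proposition 9. For the upper bound, suppose that $m\ge1$ points are $\gamma$-shattered, which forces $\gamma\le D$. By invariance we may assume $\mathcal X\subseteq\mathcal B(D)$. Apply Proposition 7 with $u=\psi$, $N=0$, $W=\tau=1$ and $\eta=\gamma/8$. Lemma 2 gives
$$m\le C(1+D\ln2m+D^2/\gamma^2).$$
Since $\ln2m\le2\sqrt m$ and $\gamma\le\min\{1,D\}$, this implies $m\le CD^2/\gamma^2$. Part (b) follows from (2.1), and part (c) from Proposition 11. □

**Theorem 14.** *For each regular $\phi$ there is a constant $C$ such that, for all $D\ge1$ and $0<\gamma\le1$,*
$$\max\Big\{\Big\lfloor\frac{D^2}{3\gamma^2}\Big\rfloor,\ e^{L(D/C,\,\gamma)-1}-1\Big\}\le\mathrm{vc}_\phi(D,\gamma)\le\mathrm{fat}_\phi(D,\gamma)\le\Big(\frac{2D}\gamma\,e^{L(D,\,\gamma/(CD^2))}\Big)^C. \tag{6.1}$$
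*In particular, both dimensions are finite. On this range, each is bounded by a polynomial in $D/\gamma$ if and only if there is $K>0$ such that*
$$\min\{1,\Delta(s)\}\le K(1+\bar\phi(s))\,e^{-|s|/K}\quad\text{for all }s. \tag{6.2}$$

*Proof.* Proposition 8 and Lemma 2 give $m\le32Q^C\sqrt m$ for a shattered set of size $m$. This proves the upper bound.

The first lower bound is Proposition 9. The second is trivial if $L(D/C,\gamma)\le1$. Otherwise take $|s|>1$ with $\bar\phi(s)\le D/C$ and $\Delta(s)\ge\gamma$. By regularity, $2\bar\phi(|s|+1)\le C\bar\phi(s)\le D$ when $C$ is large enough. Use (5.1) with $h=1$, and take the supremum over $s$.

If (6.2) holds, then $e^{L(D,\gamma)}\le1+(2KD/\gamma)^K$, so the upper bound is polynomial. Conversely, suppose that $\mathrm{vc}_\phi(D,\gamma)\le(2D/\gamma)^k$ for some $k\ge1$. Given $s$ with $\Delta(s)>0$, take $\gamma=\min\{1,\Delta(s)\}$ and $D=C(1+\bar\phi(s))$. The lower bound gives $e^{|s|}\le2e(2D/\gamma)^k$, which rearranges to (6.2). □

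**Theorem 15.** *There is an absolute constant $C$ with the following property. Let $\mathcal M$ be a simply connected Riemannian symmetric space, of any dimension and rank, with sectional curvatures in $[-1,0]$. If $\mathcal X\subseteq\mathcal M$ has geodesic diameter at most $R$, where $R\ge1$, then*
$$\mathrm{fat}(\mathcal X,\gamma)\le(2e^R/\gamma)^C\qquad(0<\gamma\le1).$$
*The spaces $(\mathbb P_n,d_R)$ are of this kind. For each $R\ge1$, one of them contains a set $\mathcal X$ of diameter at most $R$ with $\mathrm{vc}(\mathcal X,R/10)\ge\lfloor e^{0.3R}\rfloor$.*

*Proof.* The curvature of $\mathbb P_n$ on orthonormal Hermitian matrices $x,y$ is $-\frac14\|xy-yx\|_F^2$, which lies in $[-1,0]$. For the lower bound, take $s=0.6R$ and $h=0.3R$ in Proposition 10. The diameter is $\sqrt{0.9}\,R$, and the width is $(\sqrt{0.9}-\sqrt{0.72})R>R/10$.

For the upper bound we use the standard structure theory [16]. The space $\mathcal M$ is a product of a Euclidean factor and irreducible factors of non-compact type. Apart from finitely many exceptional types, these factors belong to the classical series. Write each as $G/K$, with $G$ a real matrix group closed under transposition, using the defining representation in the classical cases. The map $gK\mapsto gg^T$ is a totally geodesic embedding into some $\mathbb P_n$, and it is isometric up to scale. So the squared distance on the $j$th factor is $\beta_jd_{R,j}^2$ for some $\beta_j>0$.

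In each classical series, one fixed non-flat member embeds as a corner block in all but finitely many members, isometrically and totally geodesically for $d_R$. Hence there is an absolute $c_0\in(0,1]$ such that each embedded factor has some sectional curvature at most $-c_0$. The curvature bound on $\mathcal M$ forces $w_j:=\beta_j/c_0\ge1$. Embed the Euclidean factor as diagonal matrices, scaled so that its weight $w_j$ is $1$. Then
$$d^2=c_0\sum_jw_jd_{R,j}^2.$$

Let $k:=\lceil128R^2/\gamma^2\rceil$. For $0\le l<k$, let $\iota_l$ map $\mathcal M$ to block diagonal matrices, repeating the $j$th factor $\lfloor w_j+l/k\rfloor$ times. These multiplicities are at most $2w_j$, and their mean over $l$ is $\lfloor kw_j\rfloor/k$. Thus each $\iota_l(\mathcal X)$ has $d_R^2$-diameter at most $2R^2/c_0$, and for $x,p\in\mathcal X$,
$$\Big|d(x,p)^2-\frac{c_0}k\sum_ld_R(\iota_lx,\iota_lp)^2\Big|\le\frac{R^2}k\le\frac{\gamma^2}{128}.$$

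Fix $m$ points that are $\gamma$-shattered. For $\phi(s)=s^2$ we have $L(D,\cdot)\le\sqrt D$. So Proposition 8 codes each of the $k$ squared distances with error $\gamma^2/128$ and cost $(2e^R/\gamma)^C\ln2m$. Combining them codes $d^2$ with error $\gamma^2/64$ and a cost of the same form. Since $|\sqrt{\max\{z,0\}}-d|\le|z-d^2|^{1/2}$, taking square roots codes $d$ with error $\gamma/8$. Lemma 2 completes the proof. □

**6.2. Discussion of the main theorems.**

**Example 16.** Condition (6.2) holds when $\Delta$ decays exponentially. This covers the log-determinant divergences of [10] with $\alpha,\beta>0$, for which
$$\phi(s)=\frac1{\alpha\beta}\ln\frac{\alpha e^{\beta s}+\beta e^{-\alpha s}}{\alpha+\beta}.$$
It also holds when $\bar\phi$ grows exponentially, as for the Kullback–Leibler divergence. It fails for $\phi(s)=(1+s^2)^{p/2}-1$ for every $p\ge1$, since $\Delta$ then decays at most polynomially. The case $p=2$ is $d_R^2$. The case $p=1$ gives a distance within constant factors of $S$, so Theorem 13 does not follow merely from the growth rate of $\psi$.

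**Remark 17.** Some restriction on $\gamma$ is necessary in Theorem 13. Fix $v$ and let $q\to\infty$ in Proposition 12. Then $D/\gamma=O(q\ln q)$, while the dimension is at least of order $q^v$. So no fixed power of $D/\gamma$ is a valid bound for all widths. For $\gamma>1$, Theorem 13 gives $CD^2$ by monotonicity, and we have not determined the exact order in that range.

**Remark 18.** The curvature bound alone does not suffice in Theorem 15. Conformal changes are used in [8] to increase the VC-dimension of balls, and the following version retains a fixed width.

In a hyperbolic space of curvature $-1/2$ and large dimension, place points $x_1,\dots,x_m$ and $p_J$, for $J\subseteq\{1,\dots,m\}$, at distance $1$ from an origin in mutually orthogonal directions. The segments $[x_i,p_J]$ have a common length $\ell$. Pairs of segments form only finitely many configurations. So there is an absolute $\rho\in(0,\ell/12)$ such that each midpoint is farther than $6\rho$ from every other segment.

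For each $i\in J$, multiply the length element by a fixed smooth radial factor in $[1,1+\epsilon]$. Let it equal $1+\epsilon$ within $2\rho$ of the midpoint of $[x_i,p_J]$, and $1$ beyond $3\rho$. The modified regions are disjoint, so the curvature changes by $O(\epsilon)$ uniformly in the dimension. It stays in $[-1,0]$ for a small fixed $\epsilon\le1/2$.

If $i\notin J$, the distance from $x_i$ to $p_J$ is still $\ell$. If $i\in J$, a path between them either comes within $\rho$ of the midpoint, or crosses the bisecting hyperplane at least $\rho$ from the midpoint. Its length is at least $\ell+\epsilon\rho$ in the first case, and at least $\sqrt{\ell^2+4\rho^2}$ in the second. Thus sets of diameter at most $3$ contain arbitrarily many points shattered with one fixed width.

## 7. Conclusions

A large width gives dimension-free learning for every regular affine-invariant distance between positive definite matrices, and on every simply connected symmetric space with curvature in $[-1,0]$. The choice of distance has an exponential effect on the bound. The log-determinant divergence attains the Euclidean rate, although it is not a metric and no kernel margin accounts for that rate.

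For further work, it remains to determine the exact order for this divergence when $\gamma>1$, and to treat symmetric spaces of compact type. Our bounds concern the number of examples only, and we have not addressed the cost of finding good prototypes.

## References

[1] I. Aden-Ali, Y. Cherapanamjeri, A. Shetty and N. Zhivotovskiy. Optimal PAC bounds without uniform convergence. *Proc. FOCS*, 2023.

[2] N. Alon, S. Hanneke, R. Holzman and S. Moran. A theory of PAC learnability of partial concept classes. *Proc. FOCS*, 2021.

[3] M. Anthony and J. Ratsaby. Large-width bounds for learning half-spaces on distance spaces. *Discrete Applied Mathematics*, 243, 2018.

[4] Y. Ashlagi, R. Livni, S. Moran and T. Waknine. Margin in abstract spaces. arXiv:2603.07221, 2026.

[5] A. Barachant, S. Bonnet, M. Congedo and C. Jutten. Multiclass brain–computer interface classification by Riemannian geometry. *IEEE Transactions on Biomedical Engineering*, 59(4), 2012.

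[6] P. L. Bartlett. The sample complexity of pattern classification with neural networks: the size of the weights is more important than the size of the network. *IEEE Transactions on Information Theory*, 44(2), 1998.

[7] S. Ben-David, N. Eiron and H. U. Simon. Limitations of learning via embeddings in Euclidean half spaces. *Journal of Machine Learning Research*, 3, 2002.

[8] G. Bhusal, D. Do, E. Merkurjev, K. Miller and S. Wojtowytsch. VC-dimension of distance-ball classifiers in geometric machine learning. arXiv:2611.13337, 2026.

[9] A. Cherian, S. Sra, A. Banerjee and N. Papanikolopoulos. Jensen–Bregman LogDet divergence with application to efficient similarity search for covariance matrices. *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 35(9), 2013.

[10] A. Cichocki, S. Cruces and S. Amari. Log-determinant divergences revisited: alpha-beta and gamma log-det divergences. *Entropy*, 17(5), 2015.

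[11] R. A. DeVore and G. G. Lorentz. *Constructive Approximation*. Springer, 1993.

[12] J. Dunagan and S. Vempala. A simple polynomial-time rescaling algorithm for solving linear programs. *Mathematical Programming*, 114, 2008.

[13] A. Feragen, F. Lauze and S. Hauberg. Geodesic exponential kernels: when curvature and linearity conflict. *Proc. CVPR*, 2015.

[14] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. *Journal of Computer and System Sciences*, 65(4), 2002.

[15] M. Hein, O. Bousquet and B. Schölkopf. Maximal margin classification for metric spaces. *Journal of Computer and System Sciences*, 71(3), 2005.

[16] S. Helgason. *Differential Geometry, Lie Groups, and Symmetric Spaces*. Academic Press, 1978.

[17] G. Ivanov, A. Jung and M. Naszódi. The VC dimension of partial concept classes via Radon's theorem. arXiv:2607.10751, 2026.

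[18] V. Lafforgue. Un renforcement de la propriété (T). *Duke Mathematical Journal*, 143(3), 2008.

[19] J. Langford and J. Shawe-Taylor. PAC-Bayes and margins. *Advances in Neural Information Processing Systems*, 15, 2002.

[20] S. Sra. Positive definite matrices and the S-divergence. *Proceedings of the American Mathematical Society*, 144(7), 2016.

[21] E. Verbin and W. Yu. The streaming complexity of cycle counting, sorting by reversals, and other problems. *Proc. SODA*, 2011.
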